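# NP-hardness of $L^p$ minimum distance and maximum likelihood estimation for univariate Gaussian mixtures with many components

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62F10, 68Q17, 65D15

**Keywords:** Minimum distance estimation; Maximum likelihood; Gaussian mixtures; Computational complexity; Equal-weight quadrature

**Abstract.** We prove that fitting a mixture of $k$ unit-variance Gaussians to an unweighted sample of $n$ points on the real line is NP-hard when $k$ is part of the input. This holds for maximum likelihood and for the $L^p$ distance between distribution functions, for every fixed rational $p\in[1,\infty)$. It remains true when the criterion need only be minimized within $2^{-n^c}$, for any fixed $c\in(0,1)$, and when the means of such a fit are required only up to an arbitrarily large constant error. Consequently, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no offline training can produce an approximator of polynomial size and precision that returns these means for every sample. The results concern worst-case samples, and the components that carry the hardness have very small weights.

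## 1. Introduction

Many statistical estimators are defined as minimizers of a criterion, and they are usable only if the minimizer can be found. The minimum distance (MD) method of Wolfowitz [16] and the maximum likelihood (ML) method are the leading examples. Finite mixtures are among the simplest models for which both lead to nonconvex problems.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathscr G_k$ be the set of probability measures on $\mathbb R$ with at most $k$ atoms. For $G\in\mathscr G_k$ put

$$f_G(t)=\int\varphi(t-\theta)\,dG(\theta),\qquad F_G(t)=\int\Phi(t-\theta)\,dG(\theta).$$

The atoms of $G$ are the means of the mixture. Given a sample $\boldsymbol z=(x_1,\dots,x_n)$ with empirical distribution function $F_n$, we consider the criteria

$$J_p(\boldsymbol z,G)=\int_{\mathbb R}|F_G(t)-F_n(t)|^p\,dt,\qquad J_{\rm ML}(\boldsymbol z,G)=-\frac1n\sum_{i=1}^n\log f_G(x_i).$$

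The case $p=1$ is the Wasserstein distance and the case $p=2$ is the Cramér criterion. We write $J$ for any of these criteria and $J_k^*(\boldsymbol z)$ for its infimum over $\mathscr G_k$. The next definition is adapted from [16].

**Definition 1.1.** A measure $G\in\mathscr G_k$ is an *estimate with tolerance* $\gamma$ if $J(\boldsymbol z,G)\le J_k^*(\boldsymbol z)+\gamma$.

Cervellera and Macciò [3] identified the cost of this minimization as the main obstacle to MD estimation. They proposed to learn the whole map from samples to estimates offline, and tested the idea on mixtures of two unit-variance Gaussians. Their work raises two questions. Is the minimization intrinsically hard in this model as the number of components grows? If it is, can the difficulty be moved offline?

The problem is commonly described as expensive because it is nonconvex; see, for instance, [17, Section 1.5]. The hardness results known to us, however, are multivariate. Tosh and Dasgupta [14] proved that ML estimation of spherical Gaussian mixtures is NP-hard by a reduction from $k$-means. That route is closed on the line, because $k$-means is NP-hard in the plane [11] but is solved by dynamic programming in one dimension [2]. For univariate mixtures it is known that the likelihood can have many critical points [1], and that recovering the *true* parameters can require exponentially many observations [12]. Neither fact bounds the cost of computing an estimate from a given sample.

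Several neighboring problems are tractable. Without the bound on the number of atoms, ML estimation is convex [10,18]. Denoised moment fitting can be done by convex programming [17]. Efficient density estimators exist for fixed $k$ [6], and also when the output need not be a Gaussian mixture [4].

We show that the problems in Definition 1.1 are nevertheless NP-hard, for ML and for each rational $p\ge1$, when $k$ is part of the input and $\gamma=2^{-n^c}$. It is hard even to tell whether the estimate has a mean in $(-1,1)$ or has no mean in a much larger interval. Offline computation does not remove this worst-case difficulty unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. To our knowledge, these are the first NP-hardness results for fitting a Gaussian location mixture on the line.

In outline, we expand the criterion around a reference mixture as a fitting error plus a linear term $\int q\,dG$. For ML, $q$ is essentially the gradient function of Lindsay [10]. We design the sample so that $q$ confines each of $m$ light components to two possible positions. These components form a tight cluster, so the fitting error is governed by a single moment, a phenomenon familiar from the study of estimation rates [7,17]. That moment is a signed sum of $m$ prescribed integers.

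The main obstacle is to produce such a $q$ with polynomially many equally weighted observations. The sample has to be spread widely, since a sample of bounded range has an unconstrained ML estimate with boundedly many atoms [13]. We therefore surround the cluster by a long lattice of heavy components, along which the effect of the ends of the sample decays geometrically.

Section 2 describes the construction, and Section 3 contains the complexity results. Section 4 treats offline estimators, and Section 5 concludes. Analytic tools and proofs are collected in the Appendices.

## 2. The construction of the sample

An instance of PARTITION is a list of positive integers $a_1,\dots,a_m$. It is *solvable* if $\sum_i\sigma_ia_i=0$ for some $\sigma\in\{-1,1\}^m$. Deciding solvability is NP-complete [8].

Fix the criterion $J$ and constants $c\in(0,1)$ and $C\ge1$. For $J_p$ we assume that $p\ge1$ is rational. For $J_{\rm ML}$, the letter $p$ stands for $2$. We fix a large integer $b>C+2$ and then a large integer $A\ge9/c$. Constants in $O(\cdot)$ may depend on these choices, but not on the instance or on $G$.

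Let $N$ be an integer with $m\le N$ and $\sum_i a_i\le2^N$. We may assume that $N$ exceeds any given constant. Set

$$w=2^{-N^3},\qquad \tau=2^{-N^5},\qquad \eta=2^{-N^7},\qquad D=N^{25},\qquad n=N^A.$$

We write $O^*(x)$ for a quantity of modulus at most $w^{-O(N)}x$. In particular, $O^*(\tau)$ is smaller than any fixed power of $w$. For a polynomial $P$, we denote by $\|P\|$ the sum of the moduli of its coefficients.

The instance is encoded by

$$\xi_i=iw,\qquad \omega(\theta)=\prod_{i=1}^m(\theta-\xi_i),\qquad e_i=\frac{\tau a_i}{\omega'(\xi_i)}=O^*(\tau).$$

We call the $2m$ points $\xi_i\pm e_i$ the *wells*. They satisfy

$$\omega(\xi_i\pm e_i)=\pm\tau a_i+O^*(\tau^2).\tag{1}$$

Define

$$\Pi(\theta)=\prod_{i=1}^m\big((\theta-\xi_i)^2-e_i^2\big),\qquad S(\theta)=\sin^2(\pi\theta)\,e^{-\theta^2/3},\qquad q_0=\tau^3S\,\Pi^2.$$

The function $q_0$ is nonnegative and vanishes at the wells and at the integers. Next, put

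$$\Lambda=\{2bj:\ j\in\mathbb Z,\ |j|\le N^8\},\qquad M=|\Lambda|,\qquad R=2b(N^8+1),\qquad k=M+m+1.$$

The reference mixing distribution is

$$H=h\sum_{\lambda\in\Lambda}\delta_\lambda+\sum_{i=1}^m\frac{\eta}{S(\xi_i)}\,\delta_{\xi_i}+\eta\tau\sqrt w\,\delta_b,$$

where $h=(1-O^*(\eta))/M$ makes the total mass one. The atom at $b$ will reveal the answer: a good fit can spend a component on it exactly when the instance is solvable. Notice that $f_H\ge h\varphi(2b)$ on $[-R,R]$, and that

$$\eta^{-1}S\,dH=d\nu_0,\qquad\text{where }\nu_0=\sum_{i=1}^m\delta_{\xi_i}.$$

A sample of polynomial size cannot reproduce the Gaussian tails of $f_H$ accurately enough. The first lemma compensates for the resulting term $v$ while keeping the linear part of the criterion nonnegative.

**Lemma 2.1.** *Let $v$ be measurable with $0\le v(t)\le p(|t|-R+1)_+$. If $b$ is large enough in terms of $p$, there is a $C^2$ function $u$, supported within distance $2$ of $\Lambda$, with $|u|,|u'|,|u''|\le3^{-p}/2$, such that $q_1=\varphi*(u+v)$ satisfies*

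$$q_1\ge0\ \text{ on }\mathbb R,\qquad q_1=0\ \text{ on }\Lambda,\qquad q_1=O(2^{-N^8})\ \text{ on }[-1,2b].$$

The second lemma places the observations. For $p=2$ and $g^*=0$ it gives an equal-weight quadrature rule, a classical object [5]. We need a constructive version that applies to every $p$.

**Lemma 2.2.** *Let $I\subseteq[-R,R]$ be a closed interval of length at least $2$. Let $F:I\to[0,1]$ satisfy $N^{-9}\le F'\le O(1)$ and $|F''|=O(1)$, with $nF$ an integer at both endpoints. Let $|g^*|,|(g^*)'|\le3^{-p}$ on $I$. Divide $I$ into cells $(t_{i-1},t_i)$, where $F(t_i)=i/n$.*

*If $A$ is large enough, each cell contains a point $x_i$, with $nF(x_i)-(i-1)\in[1/4,3/4]$, such that the following holds. Put*

$$r=\begin{cases}F-(i-1)/n&\text{on }(t_{i-1},x_i),\\ F-i/n&\text{on }(x_i,t_i),\end{cases}\qquad g=p\,|nr|^{p-1}\operatorname{sgn}r.$$

*Then $\int_I(g-g^*)P\,dt=0$ for every polynomial $P$ of degree less than $D$.*

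For $J_p$, we call every finitely supported probability measure *admissible*. For $J_{\rm ML}$, we also require its support to lie in $[-R,R]$. Write

$$\|G-H\|_*=\sup|F_G-F_H|+\sup|f_G-f_H|.$$

**Proposition 2.1.** *In time polynomial in $N$ one can compute a sample $\boldsymbol z$ of $n$ multiples of $\eta^4$, lying in $[-2R,2R]$ (in $[-R,R]$ for ML), such that, uniformly over admissible $G$,*

$$J(\boldsymbol z,G)=J_0+V(G)+O(\eta^3),\qquad V(G)=E(G)+\kappa\int(q_0+q_1)\,dG.\tag{2}$$

*Here $J_0$ and $\kappa$ do not depend on $G$, $N^{-O(1)}\le\kappa\le2$, and $q_1$ has the properties in Lemma 2.1. The functional $E$ is nonnegative and satisfies*

$$\int_{-R+1}^{R-1}|f_G-f_H|\,dt\le N^{O(1)}\big(\sqrt{E(G)}+\eta^3\big).\tag{3}$$

*If $G-H$ is supported in $[-1,2b]$ and $\|G-H\|_*\le\eta$, then also*

$$E(G)\le N^{O(1)}\|G-H\|_*^2+O(\eta^3).\tag{4}$$

The proofs are in Appendix B.

## 3. Complexity results

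Proposition 2.1 lets us treat all the criteria together. We first exhibit good fits, and then describe what any good fit must look like.

**Lemma 3.1.**

(i) *There is an admissible $G\in\mathscr G_k$ with $V(G)\le N^{O(1)}\eta^2\tau^2w$. If the instance is solvable, $G$ can be taken in $\mathscr G_{k-1}$.*

(ii) *If the instance is solvable, there is an admissible $G\in\mathscr G_k$ with $V(G)\le2^{O(N)}\eta^2\tau^2w^2$.*

**Lemma 3.2.** *Let $G\in\mathscr G_k$ be admissible.*

(i) *If the instance is not solvable and $V(G)\le\eta^2\tau^2w^{1/2}$, then $G$ has exactly $k$ atoms, all within distance $2$ of $\Lambda$.*

(ii) *If $V(G)\le\eta^2\tau^2w^{3/2}$, then $G$ has an atom in $(b-1,b+1)$.*

These lemmas give the main result.

**Theorem 3.1.** *Let $J$ be $J_{\rm ML}$, or $J_p$ with a fixed rational $p\ge1$. Fix $c\in(0,1)$ and $C\ge1$. A deterministic polynomial-time algorithm transforms any instance of PARTITION into a sample of $n$ dyadic rationals, each with at most $n^c$ binary digits, and an integer $k\le n^c$, such that every estimate $G\in\mathscr G_k$ with tolerance $2^{-n^c}$ has the following properties.*

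(i) *If the instance is solvable, $G$ has an atom in $(-1,1)$.*

(ii) *If it is not solvable, $G$ has exactly $k$ atoms, and none lies in $[-C,C]$.*

**Corollary 3.1.** *For $J$, $c$ and $C$ as in Theorem 3.1, each of the following tasks is NP-hard, the input being a rational sample $\boldsymbol z$ and an integer $2\le k\le n$:*

(i) *computing an estimate with tolerance $2^{-n^c}$;*

(ii) *computing the $k$ means of some such estimate, for example an exact minimizer, each with error at most $C$;*

(iii) *computing $J^*_{k-1}(\boldsymbol z)-J_k^*(\boldsymbol z)$ within a multiplicative factor $n^C$.*

For ML, the quantity in (iii), multiplied by $2n$, is the likelihood ratio statistic for $k-1$ against $k$ components. The proofs are in Appendix B.

## 4. Consequences for offline estimators

In the approach of [3], the model and the sample size are fixed in advance. An approximator $\boldsymbol\psi(\boldsymbol z,\boldsymbol\alpha)$ is trained offline, and only its evaluation takes place online. Since training may be arbitrarily expensive, the relevant model of computation is a family of circuits.

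**Corollary 4.1.** *Suppose that, for all $n$ and $k\le n$, some Boolean circuit of size polynomial in $n$ performs task (i) or (ii) of Corollary 3.1 on every sample whose entries have at most $n$ binary digits. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

By [9], this inclusion would collapse the polynomial hierarchy. The corollary applies to both architectures used in [3], namely networks with hyperbolic tangent activation and Gaussian kernel approximators. Indeed, with polynomially many parameters of polynomial bit length, either one can be evaluated to fixed accuracy by a polynomial-size circuit. Thus, unless the hierarchy collapses, the uniform approximation postulated in Assumption 3.2 of [3] cannot be achieved at polynomial size for the criteria $J_p$, whatever the training points and the training algorithm.

This does not conflict with the convergence theorem of [3], which concerns fixed $n$ and an integrated error. Nor does it conflict with the experiments there, in which $k=2$.

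## 5. Conclusions and future work

ML and $L^p$ minimum distance estimation are NP-hard for Gaussian mixtures with many components, already on the line and with known equal variances. The hardness requires no weights on the observations and survives offline preprocessing.

The scope of the result should be kept in mind. The sample is specified to high precision, the tolerance is smaller than every inverse polynomial, and the decisive components have tiny weights. We make no claim about fixed $k$, inverse-polynomial tolerances, or typical samples from the model. The proof also does not cover the Kolmogorov distance or the smoothed empirical distribution used in [3]. It would be interesting to settle the problem when the mixing weights are bounded below, and for scale families such as the Rayleigh family.

## Appendix A. Polynomial approximation and deconvolution

We use two classical facts on $[-1,1]$. Markov's inequality states that $\sup|P'|\le d^2\sup|P|$ for polynomials of degree $d$. Bernstein's theorem states that a function analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$ is within $2B\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$ [15, Theorem 8.2].

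**Lemma A.1.** *Let $Y$ be analytic and bounded by $N^{O(1)}$ on the rectangle $|\operatorname{Re}t|\le2R$, $|\operatorname{Im}t|\le1/R$. Then some polynomial $P$ of degree less than $D$ satisfies $|Y-P|+|Y'-P'|\le\eta^4$ on $[-R,R]$.*

**Proof.** By Cauchy's estimate, $Y'$ is bounded by $N^{O(1)}$ on the ellipse with $\varrho=1+1/(2R^2)$, dilated by $R$. Bernstein's theorem approximates $Y'$ in degree $D-2$ with error $\exp(-\Omega(N^9))$. Integrate the approximating polynomial. □

**Lemma A.2.** *Let $T(\theta)=P(\theta)\sin^2(a\theta)e^{-\theta^2/3}$, where $0\le a\le\pi$ and $\deg P\le4N$. Then $T=\varphi*\rho_T$ for a function $\rho_T$ with*

$$|\rho_T(t)|+|\rho_T'(t)|+|\rho_T''(t)|\le2^{O(N\log N)}\|P\|\,e^{-t^2/2}.$$

**Proof.** For complex $\zeta$, the function $e^{\zeta\theta-\theta^2/3}$ is the convolution of $\varphi$ with $\sqrt3\exp(-t^2+3\zeta t-3\zeta^2/2)$. Differentiate $j\le4N$ times in $\zeta$ at $\zeta=0$ and $\zeta=\pm2\mathrm ia$, and apply Cauchy's estimate on circles of radius one. □

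## Appendix B. Proofs

**Proof of Lemma 2.1.** Let $\chi(t)=(1-t^2)_+^3$ and

$$u_{\alpha,\beta}(t)=e^{t^2/2}\Big[(\alpha-1)\chi(t)+\tfrac{1+\beta}2\chi(t-1)+\tfrac{1-\beta}2\chi(t+1)\Big].$$

This function is supported in $[-2,2]$, and

$$(\varphi*u_{\alpha,\beta})(\theta)=B(\theta)\,(\cosh\theta-1+\alpha+\beta\sinh\theta),\qquad B(\theta)=\varphi(\theta)\int\chi(t)e^{t\theta}dt>0.$$

For $|\alpha|,|\beta|\le1/10$, the convolution is nonnegative on $|\theta|\ge1$. We look for

$$u(t)=c_1\sum_{|j|\le N^8}2^{|j|-N^8}u_{\alpha_j,\beta_j}(t-2bj),\qquad|\alpha_j|,|\beta_j|\le\tfrac1{10}.$$

The summands have disjoint supports, so a small $c_1>0$ depending only on $p$ gives the required bounds on $u,u',u''$. Since $v\ge0$, we have $q_1\ge0$ at all points at distance at least $1$ from $\Lambda$.

For $|\theta|\le1$ write

$$q_1(2bj+\theta)=c_12^{|j|-N^8}B(\theta)\big[\cosh\theta-1+\alpha_j+\beta_j\sinh\theta+s_j(\theta)\big],$$

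where $s_j$ collects the contributions of $v$ and of the summands $j'\ne j$. Summand $j'$ has relative weight at most $2^{|j-j'|}$, and its support is at distance at least $2b|j-j'|-3$. The function $v$ has relative weight $2^{N^8-|j|}/c_1$, and its support is at distance at least $2b(N^8-|j|+1)-2$.

Gaussian decay therefore gives $\|s_j\|_{C^2[-1,1]}\le\epsilon(b)$, where $\epsilon(b)\to0$ as $b\to\infty$, uniformly in $j$ and $N$. In the same way, $s_j$ is $\epsilon(b)$-Lipschitz as a function of the coefficients in the maximum norm. For large $b$, the equations

$$\alpha_j=-s_j(0),\qquad\beta_j=-s_j'(0)$$

thus define a contraction of the cube of coefficients, with ratio at most $1/2$. At its fixed point, each bracket vanishes at $0$ together with its derivative, and is convex on $[-1,1]$. Hence $q_1\ge0$ everywhere and $q_1=0$ on $\Lambda$. Summing the Gaussian tails against the weights $2^{|j|-N^8}$ gives the bound on $[-1,2b]$. □

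**Proof of Lemma 2.2.** In this proof, $Q$ is a sufficiently large fixed power of $N$. Its exponent and the implied constants do not depend on $A$. Let $L:I\to\mathbb R^D$ be the vector of orthonormal Legendre polynomials of degree less than $D$. Both $|L|$ and $|L'|$ are bounded by fixed powers of $N$.

Write $nF(x_i)=i-1+\alpha_i$. For $y\in[0,1]$, let $K_i(y)$ be the value of $L/F'$ at $F^{-1}((i-1+y)/n)$, so that $|K_i'|\le Q/n$. Cell $i$ contributes

$$\frac1n\Big[\int_0^{\alpha_i}py^{p-1}K_i(y)\,dy-\int_{\alpha_i}^1p(1-y)^{p-1}K_i(y)\,dy\Big]$$

to $\int_IgL\,dt$. With $\psi(\alpha)=\alpha^p-(1-\alpha)^p$, this equals $\psi(\alpha_i)K_i(0)/n+O(Q/n^2)$. Its derivative in $\alpha_i$ is $\psi'(\alpha_i)K_i(\alpha_i)/n$.

On $[1/4,3/4]$, the function $\psi$ is smooth and $\psi'$ is bounded below by a positive constant. Also, $\psi(2/3)=-\psi(1/3)\ge3^{-p}$. We can therefore choose $\alpha_i^0\in[1/3,2/3]$ with $\psi(\alpha_i^0)=g^*(t_{i-1})$. For $\boldsymbol y\in\mathbb R^D$ set

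$$\alpha_i=\alpha_i^0+\langle\boldsymbol y,L(t_{i-1})\rangle,\qquad\Psi(\boldsymbol y)=\int_I(g-g^*)L\,dt.$$

A Riemann sum in the variable $F(t)$ gives $|\Psi(0)|=O(Q/n)$. The Jacobian $\Psi'(0)$ is within $O(Q/n)$ of

$$\frac1n\sum_i\psi'(\alpha_i^0)\,\frac{L(t_{i-1})L(t_{i-1})^{\mathrm T}}{F'(t_{i-1})}.$$

Without the factors $\psi'(\alpha_i^0)$, this is a Riemann sum for $\int_ILL^{\mathrm T}dt$, which is the identity matrix. Thus $\|\Psi'(0)^{-1}\|=O(1)$ when $n\ge Q^4$.

On the ball $|\boldsymbol y|\le Q^{-2}$, all $\alpha_i$ lie in $[1/4,3/4]$ and $\|\Psi''\|\le Q$. Consequently, for $n\ge Q^4$, the map

$$\boldsymbol y\mapsto\boldsymbol y-\Psi'(0)^{-1}\Psi(\boldsymbol y)$$

is a contraction of this ball into itself, with ratio at most $1/2$. Its fixed point is a zero of $\Psi$. □

**Proof of Proposition 2.1.** By Lemma A.2, $q_0=\varphi*\rho$ with $|\rho|+|\rho'|+|\rho''|\le\tau^2e^{-t^2/2}$. Write $\Delta=F_G-F_H$. This function is entire and is bounded on $|\operatorname{Im}t|\le1$ uniformly in $G$, so Lemma A.1 applies to it. We first construct a real sample, and round it at the end.

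*The sample for $J_p$.* Let $t_i=F_H^{-1}(i/n)$. Choose $I=[t_{i_-},t_{i_+}]$ with $[-R+1,R-1]\subseteq I\subseteq[-R,R]$. Put $x_i=t_i$ for $i\le i_-$ and $x_i=t_{i-1}$ for $i>i_+$. These points have modulus at most $R+O(\sqrt{\log n})$. The remaining points will lie in $I$.

Let $r=F_H-F_n$ and $g=p|nr|^{p-1}\operatorname{sgn}r$. Outside $I$, the function $g$ is already determined. It lies in $[0,p]$ to the left of $I$ and in $[-p,0]$ to the right. Hence the continuous function $v$ with $v=0$ on $I$ and $v'=-g$ outside $I$ satisfies the hypothesis of Lemma 2.1, which provides $u$ and $q_1$. Choose the remaining points by Lemma 2.2, with $F=F_H$ and $g^*=-(u+\rho)'$.

Define $\kappa=n^{1-p}$ and

$$\mathcal B(r,y)=|r+y|^p-|r|^p-p|r|^{p-1}\operatorname{sgn}(r)\,y,\qquad E(G)=\int\mathcal B(r(t),\Delta(t))\,dt.$$

The function $\mathcal B(r,\cdot)$ is convex, nonnegative and zero at $0$. We have

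$$J_p(\boldsymbol z,G)-J_p(\boldsymbol z,H)=E(G)+\kappa\int g\Delta\,dt.$$

Lemmas 2.2 and A.1 give $\int_I(g-g^*)\Delta\,dt=O(\eta^3)$. Outside $I$, the function $u$ vanishes and $|\rho'|$ has integral $O(\eta^3)$. Integrating by parts,

$$\int g\Delta\,dt=-\int(u+v+\rho)'\Delta\,dt+O(\eta^3)=\int(q_0+q_1)\,d(G-H)+O(\eta^3).$$

This proves (2).

*The bounds on $E$ for $J_p$.* For $|y|\le a$,

$$\int_{-a}^a\mathcal B(r,y)\,dr=\frac{(a+|y|)^{p+1}+(a-|y|)^{p+1}-2a^{p+1}}{p+1}=p\,\zeta^{p-1}y^2\tag{5}$$

for some $\zeta\in[a-|y|,a+|y|]$.

Let $\delta=\sup_I|\Delta|\le1$. Lemma A.1 and Markov's inequality give

$$\sup_I|\Delta'|\le3D^2\max(\delta,\eta^3).$$

If $\delta\le\eta^3$, this proves (3). Otherwise, $\Delta$ has constant sign and modulus at least $\delta/2$ on a subinterval of $I$ of length $1/(6D^2)$. For large $A$, that subinterval contains two consecutive cells. Between their two sample points, $r$ increases through $[-a,a]$, where $a=1/(4n)$, with slope at most one. Applying (5) with $|y|=a\delta/2$ gives $E(G)\ge N^{-O(1)}\delta^2$, and (3) follows.

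For (4), split $I$ at the sample points. On each piece, $r$ increases within $[-1/n,1/n]$ with slope at least $N^{-9}$, and $\mathcal B(r,\Delta)\le\mathcal B(r,\delta)+\mathcal B(r,-\delta)$. By (5) with $a=1/n$, the interval $I$ contributes at most $N^{O(1)}\delta^2$ to $E(G)$. Outside $I$ we use $\mathcal B(r,\Delta)\le2p|\Delta|$. Its integral there is $O(\eta^3)$, because $G-H$ is supported in $[-1,2b]$.

*The likelihood.* Let $I=[-R,R]$, let $v$ be the indicator of its complement, and take $u$ and $q_1$ from Lemma 2.1. Define a probability density on $I$ by

$$f_*=\kappa f_H\,(1-u-\rho),$$

where the normalizing constant $\kappa$ lies in $[1/2,2]$. Apply Lemma 2.2 to its distribution function, with $p=2$ and $g^*=0$. After an integration by parts, the conclusion says that the sample and $f_*$ have the same moments up to order $D$.

For admissible $G$ and $|\operatorname{Im}t|\le1/R$,

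$$\operatorname{Re}\int e^{t\theta-\theta^2/2}\,dG(\theta)\ge\cos(1)\int e^{\theta\operatorname{Re}t-\theta^2/2}\,dG(\theta).$$

So $\log f_G$ is analytic and of size $O(R^2)$ on the rectangle of Lemma A.1. It follows that

$$J_{\rm ML}(\boldsymbol z,G)=-\int_If_*\log f_G\,dt+O(\eta^3).$$

Put $y=f_G/f_H$ and $E(G)=\int_If_*\,(y-1-\log y)\,dt$. Then

$$\begin{aligned}-\int_If_*\log y\,dt&=E(G)-\kappa\int_{\mathbb R}(1-u-v-\rho)(f_G-f_H)\,dt+O(\eta^3)\\&=E(G)+\kappa\int(q_0+q_1)\,d(G-H)+O(\eta^3),\end{aligned}$$

which proves (2). Since $y-1-\log y\ge(\sqrt y-1)^2$ and $f_*\ge f_H/4$, the Cauchy–Schwarz inequality gives (3). Since $y-1-\log y\le(y-1)^2/y$ and $f_H\ge N^{-9}$ on $I$, we also obtain (4).

*Rounding and running time.* Rounding the sample to multiples of $\eta^4$ changes $J_p$ by at most $p\eta^4$. For admissible $G$ it changes $J_{\rm ML}$ by $O(R\eta^4)$. So (2) is preserved, with the same $E$.

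The construction involves polynomially many real numbers. They are obtained by inverting distribution functions by bisection and by iterating the two contractions above. Each operation amplifies errors by at most $2^{N^{O(1)}}$, so polynomially many bits and iterations suffice.

It remains to evaluate the integrals that define the contractions. After the Gaussian tails are truncated, each splits into polynomially many short intervals. On each interval, the integrand is an explicit function that is analytic and bounded by $2^{N^{O(1)}}$ on a disk of radius twice the length of the interval, possibly multiplied by an endpoint factor $|t-t_i|^{p-1}$. The noninteger powers cause no other singularities, because $f_H$, $F_H$ and $1-F_H$ have relative variation below $1/2$ on complex disks of radius $N^{-O(1)}$ centered in the relevant real range. Termwise integration of Taylor series gives polynomially many bits in polynomial time. □

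**Proof of Lemma 3.1.** For $\sigma\in\{-1,1\}^m$, let $\nu_\sigma$ be the measure on the points $\xi_i+\sigma_ie_i$ that agrees with $\nu_0$ on polynomials of degree less than $m$. By Lagrange interpolation its weights are $1+O^*(\tau)$, so they are positive. By (1),

$$\int\omega\,d\nu_\sigma=\tau\sum_i\sigma_ia_i+O^*(\tau^2),\qquad\int|\omega|\,d\nu_\sigma\le2^{N+1}\tau.$$

If the instance is solvable, let $\nu=\nu_\sigma$ for a solution $\sigma$. Otherwise, change the signs from $-1$ to $1$ one at a time. At some step $\sum_i\sigma_ia_i$ changes sign, and we let $\nu$ be the convex combination of the two corresponding measures for which the leading terms cancel. Then $\nu$ is supported on $m$ wells in the first case and on $m+1$ wells in the second. In both cases, $\int\omega\,d\nu=O^*(\tau^2)$.

Let $Y$ be analytic and bounded by $O(1)$ on $|\theta|\le1/2$. Hermite's interpolation formula gives $Y=P+\omega\widetilde Y$, where $\deg P<m$ and

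$$\widetilde Y(\theta)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\frac{Y(\zeta)}{(\zeta-\theta)\,\omega(\zeta)}\,d\zeta.$$

On $|\theta|\le1/4$, both $\widetilde Y$ and its derivative are bounded by $2^{O(N)}$. The wells lie in $[0,2mw]$, and so

$$\Big|\int Y\,d(\nu-\nu_0)\Big|\le2^{O(N)}\Big(\Big|\int\omega\,d\nu\Big|+w\int|\omega|\,d\nu\Big)\le2^{O(N)}\tau w.\tag{6}$$

Form $G$ from $H$ by replacing $\eta S^{-1}\nu_0$ with $\eta S^{-1}\nu$, and then adjusting the mass and position of the atom at $0$ to preserve the total mass and the mean. Its new position is $\theta_0=O^*(\eta)$. The functions

$$Y_t(\theta)=\frac{\Phi(t-\theta)-\Phi(t)+\theta\varphi(t)}{S(\theta)}$$

and $\partial_tY_t$ are analytic and bounded on $|\theta|\le1/2$, uniformly in real $t$. Moreover,

$$F_G(t)-F_H(t)=\eta\int Y_t\,d(\nu-\nu_0)+O(\theta_0^2),$$

and the same holds for the densities with $\partial_tY_t$ in place of $Y_t$. By (6), $\|G-H\|_*\le2^{O(N)}\eta\tau w$.

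The function $q_0$ vanishes at every atom of $G$ except possibly $\theta_0$. Thus $\int q_0\,dG=O^*(\tau^3\eta^2)$, while $\int q_1\,dG=O(\eta^3)$. Now (4) gives $V(G)\le2^{O(N)}\eta^2\tau^2w^2$. If the instance is solvable, $G$ has $k$ atoms, which proves (ii). Otherwise it has $k+1$ atoms.

For (i), move the mass at $b$ to the atom at $2b$. This removes one atom, preserves the bounds on the two integrals, and gives $\|G-H\|_*=O(\eta\tau\sqrt w)$. Apply (4) again. □

**Proof of Lemma 3.2.** Let $T$ be as in Lemma A.2. Since $\int T\,d(G-H)=\int\rho_T\,(f_G-f_H)\,dt$, that lemma and (3) give

$$\Big|\int T\,d(G-H)\Big|\le2^{N^2}\|P\|\big(\sqrt{V(G)}+\eta^3\big).\tag{7}$$

(i) *Atoms near the lattice.* For $\lambda\in\Lambda$ put $\nabla f=2f(\lambda)-f(\lambda-1)-f(\lambda+1)$. Since $2\varphi(0)-2\varphi(1)>0.3$, we have $\nabla f_H\ge h/4$ for large $b$. The function $f_G-f_H$ is $1$-Lipschitz, and by (3) its $L^1$ norm on $[-R+1,R-1]$ is at most $\eta$. Hence it is $O(\sqrt\eta)$ there, and $\nabla f_G\ge h/5$.

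On the other hand, $\nabla\varphi(\cdot-\theta)$ is at most $1$, and by convexity it is nonpositive when $|\theta-\lambda|\ge2$. So $G$ has an atom of mass at least $h/(5k)$ in $(\lambda-2,\lambda+2)$. We call these $M$ distinct atoms *heavy*.

*Atoms near the wells.* Let $d\nu=\eta^{-1}S\,dG$. By (7),

$$\Big|\int P\,d(\nu-\nu_0)\Big|\le\frac{\tau}{10}\|P\|\qquad(\deg P\le m).\tag{8}$$

In particular, $\nu(\mathbb R)\le m+1$. Let $W_i$ be the set of points within $\tau^2$ of one of the wells $\xi_i\pm e_i$. These sets are disjoint, and we let $W$ be their union. Since $S\ge w^2$ on $W$, the bound on $\nu(\mathbb R)$ shows that no heavy atom lies in $W$.

From $\kappa\int q_0\,dG\le V(G)$ we get

$$\int\Pi^2\,d\nu\le\frac{\eta}{\kappa\tau}\le\sqrt\eta.$$

Outside $W$ we have $\Pi(\theta)^2\ge\tau^{8m}\max(1,|\theta|)^m$. Therefore

$$\int_{\mathbb R\setminus W}\max(1,|\theta|)^m\,d\nu\le\sqrt\eta\,\tau^{-8m}\le\tau^2,$$

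and (8) yields

$$\Big|\int_WP\,d\nu-\sum_{i=1}^mP(\xi_i)\Big|\le\frac\tau5\|P\|\qquad(\deg P\le m).\tag{9}$$

Take for $P$ the $i$-th Lagrange polynomial of the nodes $\xi_1,\dots,\xi_m$. It has norm $O^*(1)$, equals $1+O^*(\tau)$ on $W_i$, and is $O^*(\tau)$ on the other sets $W_j$. Thus $\nu(W_i)=1+O^*(\tau)$, and each $W_i$ contains an atom.

Suppose that $W$ contains only $m$ atoms. They then lie at $\xi_i+\sigma_ie_i+O(\tau^2)$ for some signs $\sigma_i$. Taking $P=\omega$ in (9), and using (1) and $\|\omega\|\le2$, we find

$$\Big|\sum_i\sigma_ia_i\Big|\le\frac25+O^*(\tau)<1.$$

The sum is an integer, so the instance is solvable, contrary to the hypothesis. Hence $W$ contains at least $m+1$ atoms. Together with the $M$ heavy atoms, these account for all $k$ available atoms. Since $W\subset(0,1)$, all of them are within distance $2$ of $\Lambda$.

(ii) Use the test function

$$T(\theta)=\big(1-(\theta-b)^2\big)\,\omega(\theta)^2\sin^2\!\Big(\frac{\pi\theta}{2b}\Big)e^{-\theta^2/3},$$

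whose polynomial factor has norm $O(1)$. It vanishes on $\Lambda$ and at each $\xi_i$, and $T(b)\ge e^{-b^2/3}$. By (7),

$$\int T\,dG\ge e^{-b^2/3}\eta\tau w^{1/2}-O\big(2^{N^2}\eta\tau w^{3/4}\big)>0.$$

Since $T\le0$ outside $(b-1,b+1)$, the measure $G$ has an atom in that interval. □

**Proof of Theorem 3.1.** Take the sample of Proposition 2.1. Since $n^c\ge N^9$, the bounds on $k$ and on the number of digits hold, and $2^{-n^c}\le\eta^3$.

Let $G$ be an estimate with this tolerance, and suppose first that it is admissible. By (2), it minimizes $V$ over the admissible members of $\mathscr G_k$ up to $O(\eta^3)$.

If the instance is solvable, Lemma 3.1(ii) gives $V(G)\le\eta^2\tau^2w^{3/2}$. By Lemma 3.2(ii), $G$ has an atom in $(b-1,b+1)$.

If it is not solvable, Lemma 3.1(i) gives $V(G)\le\eta^2\tau^2w^{1/2}$. By Lemma 3.2(i), $G$ has exactly $k$ atoms, all at distance at least $b-2>C$ from $b$.

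For ML, a general $G$ is made admissible by moving each atom outside $[-R,R]$ to the nearest endpoint. This does not decrease the likelihood, does not increase the number of atoms, and leaves the atoms in $(-R,R)$ unchanged. Both conclusions therefore hold for the original $G$. Finally, translate the sample by $-b$. □

**Proof of Corollaries 3.1 and 4.1.** Apply Theorem 3.1 with $2C+1$ in place of $C$. Any valid output for task (i) or (ii) contains a mean in $(-C-1,C+1)$ if and only if the instance is solvable. This proves the hardness of both tasks. Composing the reduction with the circuits in Corollary 4.1 gives polynomial-size circuits for PARTITION, which proves that corollary.

For task (iii), the infima may be taken over admissible measures, as in the preceding proof. If the instance is solvable, then (2), Lemma 3.1(i) and $V\ge0$ give

$$J^*_{k-1}-J^*_k\le N^{O(1)}\eta^2\tau^2w.$$

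If it is not solvable, Lemma 3.2(i) shows that $V(G)>\eta^2\tau^2w^{1/2}$ for every admissible $G\in\mathscr G_{k-1}$. With Lemma 3.1(i), this gives

$$J^*_{k-1}-J^*_k\ge\tfrac12\eta^2\tau^2w^{1/2}.$$

The ratio of the two bounds is $2^{N^3/2}/N^{O(1)}$, which exceeds $n^{2C}$ for large $N$. □
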